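# A Short Regret Analysis of Randomized Least Squares Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Least Squares Policy Optimization (RLSPO) explores by maximizing over $M$ Gaussian perturbations of a least-squares critic. Ishfaq et al. (2021a) state a regret bound of $\widetilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$ for it in linear kernel MDPs with dimension $d$, horizon $H$ and $T$ steps. We give a short, self-contained proof of the sharper bound $\widetilde{\mathcal O}((d+\sqrt{\log|\mathcal A|})H^{3/2}\sqrt T)$. Given the past, the perturbations of an episode are independent of its trajectory, so they can be averaged out in one scalar calculation. The original statement needs two corrections: $M$ must grow logarithmically with the number of episodes, and the initial states cannot be adversarial. We prove that without either correction the regret can be linear.

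## 1. Introduction

Exploration by random perturbation is usually harder to analyze than exploration by an upper confidence bound (UCB). A learner that acts greedily on a perturbed estimate favors the directions in which the perturbation is large. The standard analysis therefore bounds the perturbation in all directions at once and pays a factor $\sqrt d$ (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017).

Ishfaq et al. (2021a) take this route for RLSPO, a randomized counterpart of the policy optimization method OPPO (Cai et al., 2020). They condition on an event that bounds the norm of every perturbation, argue for optimism at all state-action pairs simultaneously, and import a four-term regret decomposition.

None of these steps is needed. RLSPO fixes its policy *before* it perturbs the critic, and the critic does not use the current trajectory. We can thus average over the perturbations at a fixed state-action pair, where only the maximum of $M$ scalar Gaussians matters. Their influence on later policies needs no probabilistic analysis, because the guarantee for exponential weights holds for every sequence of critics.

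Our contributions are the following.

- We prove an explicit regret bound for every $M\ge1$ (Theorem 4.1). The only results quoted are Hoeffding's lemma and the Azuma–Hoeffding inequality.
- We recover the rate of Ishfaq et al. (2021a) and improve its statistical term by $\sqrt d$ (Corollary 4.2).
- We show that their theorem, read literally, is false in two respects (Proposition 4.3). Over $K$ episodes, $M$ must be at least of order $\log K$, and adversarial initial states must be excluded. We allow fixed or i.i.d. initial states.

## 2. Background

Write $\|x\|_A=\sqrt{x^\top Ax}$ and $x^+=\max\{x,0\}$. Let $\Phi$ be the standard normal distribution function and $c_0=\Phi(1)\approx0.841$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors. All maps are assumed measurable.

### 2.1. Episodic Reinforcement Learning

The MDP has states $\mathcal S$, a finite action set with $|\mathcal A|\ge2$, horizon $H$, kernels $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$. We write $\mathbb P_hV(s,a)$ for the mean of $V$ under $\mathbb P_h(\cdot\mid s,a)$, $V_1^\pi$ for the value of a policy $\pi$, and $\pi^*$ for an optimal policy.

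Episode $k\in[K]$ starts at a state $s_1^k$ drawn afresh from a fixed distribution $\rho$, which may be a point mass. The learner then follows a policy $\pi^k$. With $T=HK$,
$$\mathrm{Regret}(T)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V_1^{\pi^*}(s_1^k)-V_1^{\pi^k}(s_1^k)\in[0,H].$$

### 2.2. Linear Function Approximation in RL

**Assumption 2.1** (Linear kernel MDP)**.** There are known features $\psi(s,a,s')\in\mathbb R^{d_1}$ and $\varphi(s,a)\in\mathbb R^{d_2}$ such that
$$\mathbb P_h(s'\mid s,a)=\psi(s,a,s')^\top\mu_h,\qquad r_h(s,a)=\varphi(s,a)^\top w_h,$$
with $\|\mu_h\|_2\le\sqrt{d_1}$ and $\|w_h\|_2\le\sqrt{d_2}$. Moreover, $\|\int\psi(s,a,s')V(s')\,ds'\|_2\le\sqrt{d_1}H$ for all $(s,a)$ and all $V:\mathcal S\to[0,H]$.

Put $d=\max\{d_1,d_2\}$, and let $L$ be a bound on $\|\varphi(s,a)\|_2$. Ishfaq et al. (2021a) tacitly take $L=1$ in their equation (F.10). We allow any finite $L$, which enters only through a logarithm.

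## 3. Algorithm

We recall RLSPO, with regularization $\lambda=1$.

**Policy Improvement Step.** The policy $\pi^1$ is uniform, and
$$\pi_h^{k+1}(a\mid s)\propto\pi_h^k(a\mid s)\exp\{\alpha Q_h^k(s,a)\}.$$
Running $\pi^k$ produces the trajectory $s_1^k,a_1^k,\dots,s_H^k,a_H^k,s_{H+1}^k$.

**Policy Evaluation Step.** Set $V_{H+1}^k=0$. For $h=H,\dots,1$, define
$$\phi_h^k(s,a)=\int\psi(s,a,s')V_{h+1}^k(s')\,ds'.$$
With $x_h^i=\phi_h^i(s_h^i,a_h^i)$ and $\varphi_h^i=\varphi(s_h^i,a_h^i)$, the ridge estimates are
$$\Sigma_h^k=I+\sum_{i<k}x_h^i(x_h^i)^\top,\qquad \widehat\theta_h^k=(\Sigma_h^k)^{-1}\sum_{i<k}x_h^i\,V_{h+1}^i(s_{h+1}^i),$$
$$\Lambda_h^k=I+\sum_{i<k}\varphi_h^i(\varphi_h^i)^\top,\qquad \widehat w_h^k=(\Lambda_h^k)^{-1}\sum_{i<k}\varphi_h^i\,r_h(s_h^i,a_h^i).$$

**Optimistic Sampling.** At the same step $h$, draw independent vectors $\xi_h^{k,j}\sim\mathcal N(0,\sigma_1^2(\Sigma_h^k)^{-1})$ and $\epsilon_h^{k,j}\sim\mathcal N(0,\sigma_2^2(\Lambda_h^k)^{-1})$ for $j\in[M]$. Let $\mathrm{clip}_h$ be the projection onto $[0,H-h+1]$, and set
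$$Q_h^k(s,a)=\mathrm{clip}_h\Big(\max_j\phi_h^k(s,a)^\top(\widehat\theta_h^k+\xi_h^{k,j})+\max_j\varphi(s,a)^\top(\widehat w_h^k+\epsilon_h^{k,j})\Big),$$
$$V_h^k(s)=\sum_a\pi_h^k(a\mid s)Q_h^k(s,a).$$

## 4. Main Result

For $\delta\in(0,1]$, define
$$\iota=\log(3T/\delta),\qquad m=1+\sqrt{2\log(M+1)},\qquad \Gamma=d\log\big(1+K\max\{H,L\}^2\big).$$

**Theorem 4.1.** Let $\alpha=\sqrt{2\log|\mathcal A|/(H^2K)}$, $\sigma_1\ge\sqrt d+H\sqrt{d\iota}$ and $\sigma_2=\sqrt d$. In the setting of Section 2, for any integer $M\ge1$, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le H^2\sqrt{K\log|\mathcal A|}+3m\sigma_1H\sqrt{K\Gamma}+3H^2\sqrt{K\iota}+2H^2Kc_0^M.\tag{4.1}$$

These are the values of $\alpha$ and $\sigma_2$ used by Ishfaq et al. (2021a). Their choice $\sigma_1=\sqrt d+C_1H\sqrt{d\log(dT/\delta)}$, with $C_1$ a large constant, is admissible once $C_1\ge2$ and $T\ge2$. Their number of samples is $M_0=\lceil d\log(\delta/18)/\log c_0\rceil$.

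**Corollary 4.2.** In Theorem 4.1, take $\sigma_1=\widetilde{\mathcal O}(H\sqrt d)$ and $M=\max\{M_0,\lceil3\log K\rceil\}$. With probability at least $1-\delta$,
$$\mathrm{Regret}(T)=\widetilde{\mathcal O}\Big(\big(d+\sqrt{\log|\mathcal A|}\big)H^{3/2}\sqrt T\Big).$$
Under the original hypothesis $\log|\mathcal A|=O(d^3\log^2(dT/\delta))$, the regret is therefore $\widetilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$. This last bound also holds for $M=M_0$ whenever $K\le d^3(18/\delta)^{2d}$.

The original theorem asserts the last bound with $M=M_0$ for all $K$, in a model where an adversary picks the initial states. Neither feature can be retained.

**Proposition 4.3.** Let $H=1$, $d=2$ and $L=1$. Take $\alpha$ and $\sigma_2$ as in Theorem 4.1, any $\sigma_1$, and any $M=M(K)$. There are instances satisfying Assumption 2.1 on which the following hold with probability tending to one as $K\to\infty$.

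(a) With one state and $\log|\mathcal A|=2\log K$, the regret is at least $2^{-M-1}K$.

(b) With two states, two actions and a deterministic sequence of initial states, the regret is at least $K/400$, provided $K$ is even and $\log M=o(K)$.

Both instances meet the original hypothesis on $|\mathcal A|$. Since $M_0$ does not depend on $K$, part (a) gives linear regret for $M=M_0$. Together with (4.1), it shows that order $\log K$ samples are necessary and sufficient for $\widetilde{\mathcal O}(\sqrt K)$ regret.

**Remark 4.4.** When $\log|\mathcal A|=\widetilde{\mathcal O}(d^2)$, Corollary 4.2 matches the $\widetilde{\mathcal O}(dH^{3/2}\sqrt T)$ bound of OPPO. So the $\sqrt d$ gap discussed in Remark 4.2 of Ishfaq et al. (2021a) is not inherent to RLSPO.

### 4.1. Proof and key lemmas

Let $\mathcal F_k$ be generated by the trajectories and perturbations of episodes $1,\dots,k-1$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The policy $\pi^k$ and the quantities $\Sigma_h^k,\Lambda_h^k,\widehat\theta_h^k,\widehat w_h^k$ are $\mathcal F_k$-measurable. The algorithm therefore has the following property.

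> **(I)** Given $\mathcal F_k$, the trajectory of episode $k$ and its $H$ batches of perturbations are mutually independent. The functions $V_{h+1}^k$ and $\phi_h^k$ are determined by $\mathcal F_k$ and batches $h+1,\dots,H$.

Define the advantage, the prediction error and the width by
$$A_h^k(s,a)=Q_h^k(s,a)-V_h^k(s),\qquad l_h^k=r_h+\mathbb P_hV_{h+1}^k-Q_h^k,$$
$$b_h^k(s,a)=\min\Big\{H,\ m\sigma_1\|\phi_h^k(s,a)\|_{(\Sigma_h^k)^{-1}}+m\sigma_2\|\varphi(s,a)\|_{(\Lambda_h^k)^{-1}}\Big\}.$$

The first lemma is the usual confidence bound for ridge regression.

**Lemma 4.5** (Confidence)**.** Let $\mathcal G_k\in\mathcal F_k$ be the event that $\|\widehat\theta_h^k-\mu_h\|_{\Sigma_h^k}\le\sigma_1$ and $\|\widehat w_h^k-w_h\|_{\Lambda_h^k}\le\sigma_2$ for all $h$. Then $\Pr(\bigcap_{k\le K}\mathcal G_k)\ge1-\delta/3$.

The second lemma is the only place where the law of the perturbations is used.

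**Lemma 4.6** (Averaged prediction error)**.** On $\mathcal G_k$, for each $(h,s,a)$,
$$-\mathbb E_k\,b_h^k(s,a)\le\mathbb E_k\,l_h^k(s,a)\le2Hc_0^M.$$

The third lemma holds for every outcome.

**Lemma 4.7** (Pathwise sums)**.** Let $B_k=\sum_hb_h^k(s_h^k,a_h^k)$. For each $(h,s,a)$,
$$\sum_{k=1}^KA_h^k(s,a)\le H\sqrt{K\log|\mathcal A|},\qquad\text{and}\qquad\sum_{k=1}^KB_k\le3m\sigma_1H\sqrt{K\Gamma}.$$

A telescoping sum and Lemma 4.6 bound the conditional mean of $\Delta_k$ by those of the advantages and widths. One application of the Azuma–Hoeffding inequality removes the conditional means, and Lemma 4.7 bounds what remains. Appendices B and C give the complete proof. Appendix D, which that proof does not use, establishes Proposition 4.3.

## 5. Conclusion and future work

Because RLSPO acts before it perturbs, its regret can be bounded without uniform optimism and without bounding the norm of any perturbation. This shortens the analysis, saves a factor $\sqrt d$ in the statistical term, and determines the order of the number of samples. We leave open whether a different policy update can keep these gains under adversarial initial states.

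## A. Related Work

**Exploration in policy optimization.** Running exponential weights at each state goes back to Even-Dar et al. (2009). The split of the regret into an optimization term and prediction errors is due to Cai et al. (2020) and Shani et al. (2020), and (C.1) is a form of their identity. Cai et al. fix the initial state and note the extension to i.i.d. initial states. Lin et al. (2026) study a Langevin critic in the different model of linear MDPs.

**Thompson Sampling in linear bandits.** The closest idea to ours is the *optimism in expectation* of Kitamura et al. (2026). They modify linear Thompson Sampling so that its bonus equals the UCB bonus on average, and then follow the UCB proof. They attribute their remaining factor $\sqrt d$ to the dependence of the chosen action on the perturbation. Our observation is that unmodified RLSPO has no such dependence. Abeille et al. (2025) and Gopalan (2027) remove this factor in bandits by other means, namely curvature of the action set and new sampling schemes.

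**Optimistic sampling and least squares.** Maximizing over several samples appears in Agrawal & Jia (2017) and Ishfaq et al. (2021b). Lemma 4.5 uses the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Lemma 4.7 consists of the standard exponential-weights and elliptical-potential arguments. We claim no novelty for these two lemmas and prove them for completeness.

The only earlier analysis of RLSPO that we know is the original one. Table 1 compares it with ours.

| | Ishfaq et al. (2021a) | This paper |
|---|---|---|
| Perturbations | Norm bounds on $2MT$ vectors | One scalar average |
| Optimism | Simultaneous over all $(s,a,h,k)$ | In the mean, up to $2Hc_0^M$ |
| Regret decomposition | Four terms, quoted | One telescoping sum, proved |
| Azuma–Hoeffding | Two sequences, indexed by steps | One sequence, indexed by episodes |
| Statistical term | $\widetilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$ | $\widetilde{\mathcal O}(dH^{3/2}\sqrt T)$ |

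Table 1: The two analyses of RLSPO.

## B. Concentration Bounds

Clipping gives $0\le V_h^k\le H-h+1$, so $\|x_h^k\|_2^2\le d_1H^2$. The AM–GM inequality for eigenvalues then gives, for $k\le K+1$,
$$\det\Sigma_h^k\le(1+KH^2)^d\le e^{2d\iota},\qquad\det\Lambda_h^k\le(1+KL^2)^d.\tag{B.1}$$

### B.1. Proof of Lemma 4.5

Fix $(k,h)$ and drop these indices. The rewards are noiseless, so $\Lambda(\widehat w-w)=-w$. Hence $\|\widehat w-w\|_\Lambda=\|w\|_{\Lambda^{-1}}\le\sqrt d=\sigma_2$ always.

Put $\eta^i=V_{h+1}^i(s_{h+1}^i)-\mu^\top x^i$ and $S=\sum_{i<k}\eta^ix^i$. Then $\Sigma(\widehat\theta-\mu)=S-\mu$, so
$$\|\widehat\theta-\mu\|_\Sigma\le\sqrt d+\|S\|_{\Sigma^{-1}}.$$

Condition on $\mathcal F_i$, the perturbations of episode $i$, and $(s_h^i,a_h^i)$. By (I), $x^i$ is then fixed, and $\eta^i$ is centered and lies in an interval of length $H$. For any $z\in\mathbb R^{d_1}$, Hoeffding's lemma thus gives
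$$\mathbb E_i\exp\{2\eta^iz^\top x^i/H-(z^\top x^i)^2/2\}\le1.$$
Iterating over $i<k$,
$$\mathbb E\exp\{2z^\top S/H-z^\top(\Sigma-I)z/2\}\le1.$$
Integrate over $z\sim\mathcal N(0,I)$ and complete the square:
$$\mathbb E\big[(\det\Sigma)^{-1/2}\exp\{2\|S\|_{\Sigma^{-1}}^2/H^2\}\big]\le1.$$
By (B.1) and Markov's inequality,
$$\Pr\big(\|S\|_{\Sigma^{-1}}>H\sqrt{d\iota}\big)\le e^{d\iota}e^{-2d\iota}\le\delta/(3T).$$
A union bound over the $T$ pairs $(k,h)$ finishes the proof. □

### B.2. Proof of Lemma 4.6

Fix $(h,s,a)$. Condition on $\mathcal F_k$ and on batches $h+1,\dots,H$ of episode $k$. By (I), this leaves the law of batch $h$ unchanged and fixes the numbers
$$y=(r_h+\mathbb P_hV_{h+1}^k)(s,a),\qquad u=\sigma_1\|\phi_h^k(s,a)\|_{(\Sigma_h^k)^{-1}},\qquad v=\sigma_2\|\varphi(s,a)\|_{(\Lambda_h^k)^{-1}}.$$
Here $y=\phi_h^k(s,a)^\top\mu_h+\varphi(s,a)^\top w_h$. On $\mathcal G_k$, the Cauchy–Schwarz inequality shows that the unperturbed estimate of $y$ equals $y+\zeta$ with $|\zeta|\le u+v$. Therefore $Q_h^k(s,a)$ has the law of
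$$Q=\mathrm{clip}_h(y+\zeta+uZ+vZ'),$$
where $Z$ and $Z'$ are independent maxima of $M$ independent standard normals. The map $\mathrm{clip}_h$ is nondecreasing and 1-Lipschitz, and it fixes $y\in[0,H-h+1]$.

If $Z\ge1$ and $Z'\ge1$, then $Q\ge y$. Since $|Q-y|\le H$ always,
$$\mathbb E[y-Q]\le2H\Pr(Z<1)=2Hc_0^M.$$

In the other direction, $Q-y\le u(1+Z^+)+v(1+(Z')^+)$. For $t>0$, Jensen's inequality gives
$$e^{t\mathbb EZ^+}\le\mathbb Ee^{tZ^+}\le(M+1)e^{t^2/2}.$$
Taking $t=\sqrt{2\log(M+1)}$ yields $1+\mathbb EZ^+\le m$. Thus
$$\mathbb E[Q-y]\le\min\{H,m(u+v)\}=b_h^k(s,a).$$
Averaging both bounds over batches $h+1,\dots,H$ proves the lemma. □

## C. Regret Bound

### C.1. Regret Decomposition

For $f=(f_h)_{h\le H}$, let $J_\pi[f]$ be the mean of $\sum_hf_h(s_h,a_h)$ along a fresh trajectory of $\pi$ started from $\rho$, with $f$ held fixed. By definition,
$$A_h^k+l_h^k=r_h+\mathbb P_hV_{h+1}^k-V_h^k.$$
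Under $J_\pi$ the value terms telescope, so
$$J_\pi[A^k]+J_\pi[l^k]=J_\pi[r]-\int V_1^k\,d\rho.$$
Subtract the case $\pi=\pi^k$, in which $J_{\pi^k}[A^k]=0$, from the case $\pi=\pi^*$. For every value of the perturbations,
$$\mathbb E_k\Delta_k=J_{\pi^*}[r]-J_{\pi^k}[r]=J_{\pi^*}[A^k]+J_{\pi^*}[l^k]-J_{\pi^k}[l^k].\tag{C.1}$$

### C.2. Proof of Lemma 4.7

**Advantages.** The policy update can be written as
$$\pi_h^{k+1}(a\mid s)=\frac{\pi_h^k(a\mid s)\,e^{\alpha A_h^k(s,a)}}{\sum_{a'}\pi_h^k(a'\mid s)\,e^{\alpha A_h^k(s,a')}}.$$
Under $\pi_h^k(\cdot\mid s)$, the advantage is centered and lies in an interval of length $H$. By Hoeffding's lemma, the denominator is at most $e^{\alpha^2H^2/8}$. Hence
$$1\ge\pi_h^{K+1}(a\mid s)\ge\frac1{|\mathcal A|}\exp\Big\{\alpha\sum_kA_h^k(s,a)-\frac{K\alpha^2H^2}{8}\Big\}.$$
For our $\alpha$, this gives $\sum_kA_h^k(s,a)\le5\log|\mathcal A|/(4\alpha)\le H\sqrt{K\log|\mathcal A|}$.

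**Widths.** Since $\sigma_1\ge\max\{H,\sigma_2\}$ and $m\ge1$,
$$b_h^k(s_h^k,a_h^k)\le m\sigma_1\Big(\min\{1,\|x_h^k\|_{(\Sigma_h^k)^{-1}}\}+\min\{1,\|\varphi_h^k\|_{(\Lambda_h^k)^{-1}}\}\Big).$$
Fix $h$ and put $t_k=\|x_h^k\|_{(\Sigma_h^k)^{-1}}$. Then $\det\Sigma_h^{k+1}=(1+t_k^2)\det\Sigma_h^k$, and $\min\{1,t_k^2\}\le2\log(1+t_k^2)$. By Cauchy–Schwarz and (B.1),
$$\sum_k\min\{1,t_k\}\le\sqrt{2K\log\det\Sigma_h^{K+1}}\le\sqrt{2K\Gamma}.$$
The same argument applies to $\varphi_h^k$ and $\Lambda_h^k$. Sum over $h$ and use $2\sqrt2\le3$. □

### C.3. Proof of Theorem 4.1

Apply $\mathbb E_k$ to (C.1). Both policies are fixed given $\mathcal F_k$, so $\mathbb E_k$ commutes with $J_{\pi^*}$ and $J_{\pi^k}$ by Fubini's theorem. On $\mathcal G_k$, Lemma 4.6 gives
$$\mathbb E_k\Delta_k\le\mathbb E_kJ_{\pi^*}[A^k]+2H^2c_0^M+\mathbb E_kJ_{\pi^k}[b^k].$$
By (I), given $\mathcal F_k$, the observed trajectory follows $\pi^k$ and is independent of the functions $b_h^k$. The last term therefore equals $\mathbb E_kB_k$. In other words,
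$$X_k:=\Delta_k-J_{\pi^*}[A^k]-B_k\quad\text{satisfies}\quad\mathbb E_kX_k\le2H^2c_0^M\ \text{ on }\mathcal G_k.$$

The variable $X_k$ is $\mathcal F_{k+1}$-measurable. It always lies in $[-2H^2,2H^2]$, because $\Delta_k\in[0,H]$, $|J_{\pi^*}[A^k]|\le H^2$ and $B_k\in[0,H^2]$. By the Azuma–Hoeffding inequality, outside an event of probability at most $e^{-\iota}\le\delta/3$,
$$\sum_k(X_k-\mathbb E_kX_k)\le3H^2\sqrt{K\iota}.$$
Together with Lemma 4.5, this shows that with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le J_{\pi^*}\Big[\sum_kA^k\Big]+\sum_kB_k+3H^2\sqrt{K\iota}+2H^2Kc_0^M.$$
Lemma 4.7 bounds the first two terms by the first two terms of (4.1). □

### C.4. Proof of Corollary 4.2

We have $H^2\sqrt K=H^{3/2}\sqrt T$, $m=\widetilde{\mathcal O}(1)$ and $\sigma_1\sqrt\Gamma=\widetilde{\mathcal O}(Hd)$. These bound the first three terms of (4.1). The last term equals $2c_0^M\sqrt K\cdot H^{3/2}\sqrt T$.

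If $M\ge3\log K$, then $c_0^M\sqrt K\le1$, because $3\log(1/c_0)>1/2$. If $M=M_0$ and $K\le d^3(18/\delta)^{2d}$, then $c_0^M\sqrt K\le(\delta/18)^d\sqrt K\le d^{3/2}$. □

## D. Lower Bounds

In both examples, take $d_1=1$, $\psi\equiv1/|\mathcal S|$ and $\mu_1=1$, with counting measure on $\mathcal S$. Take $d_2=2$, with standard basis $e_1,e_2$. Since $H=1$, we have $\phi_1^k=0$, so $\sigma_1$ plays no role. We drop the index $h$.

Write $\epsilon^{k,j}=\sqrt2(\Lambda^k)^{-1/2}g^{k,j}$, where the $g^{k,j}\sim\mathcal N(0,I_2)$ are independent and drawn in advance. Put $Z_i^k=\max_jg_i^{k,j}$ for $i=1,2$.

### D.1. Proof of Proposition 4.3(a)

Let $p=2^{-M}$, $w=(1,1-p)$ and $|\mathcal A|=K^2$, with $K\ge2$. One action $a^*$ has feature $e_1$, and all others have feature $e_2$.

If $a^*$ has not been played before episode $k$, then $\Lambda^k=\mathrm{diag}(1,k)$. The critic's values at $a^*$ and at any other action are then, respectively,
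$$U_k=\mathrm{clip}\big(\sqrt2Z_1^k\big),\qquad W_k=\mathrm{clip}\big((1-p)(1-1/k)+\sqrt{2/k}\,Z_2^k\big).$$
Define $U_k$ and $W_k$ by these formulas for all $k$, and let
$$D=\max_{0\le n\le K}\sum_{k\le n}(U_k-W_k).$$

The indicators $I_k=\mathbf 1\{Z_1^k\le0\}$ are i.i.d. with mean $p$, and $U_k\le1-I_k$. Hence
$$U_k-W_k\le(p-I_k)+1/k+\sqrt{2/k}\,|g_2^{k,1}|.$$
Applying Doob's inequality to the partial sums of $p-I_k$ gives
$$\mathbb ED\le\sqrt K+2(1+\sqrt2)\sqrt K\le6\sqrt K.$$
Here $\alpha=2\sqrt{(\log K)/K}$. By Markov's inequality, $e^{\alpha D}\le\sqrt K$ with probability at least $1-24/\sqrt{\log K}$.

Condition on values of all the $g^{k,j}$ for which this holds. If $a^*$ has not been played before episode $k$, then
$$\pi^k(a^*)\le\frac{e^{\alpha D}}{K^2-1}\le\frac{\sqrt K}{K^2-1}\le\frac12.$$
Thus $a^*$ is never played, with conditional probability at least $1-K^{3/2}/(K^2-1)$. In that case every episode has regret $p(1-\pi^k(a^*))\ge p/2$. □

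### D.2. Proof of Proposition 4.3(b)

Take states $s,s'$, actions $1,2$ and $w=(1/10,0)$. Let $\varphi(s',2)=e_2$, and give the other three pairs the feature $e_1$. With $K=2n$, start the first $n$ episodes at $s$ and the rest at $s'$.

For $k\le n$ we have $\Lambda^k=\mathrm{diag}(k,1)$, and therefore
$$Q^k(s',2)\ge\mathbf 1\{\sqrt2\,g_2^{k,1}\ge1\},\qquad Q^k(s',1)\le\tfrac1{10}+\sqrt{2/k}\,(Z_1^k)^+.$$
The indicators are i.i.d. with mean $1-\Phi(1/\sqrt2)>0.23$. By the bound on $\mathbb EZ^+$ in Appendix B.2, the sum $\sum_{k\le n}\sqrt{2/k}\,(Z_1^k)^+$ has mean $O(\sqrt{n\log(M+1)})=o(n)$. The law of large numbers and Markov's inequality show that, with probability tending to one,
$$\sum_{k\le n}\big(Q^k(s',2)-Q^k(s',1)\big)\ge n/10.$$

This cumulative difference falls by at most one per episode. So $\pi^k(2\mid s')\ge1/2$ in at least $n/10$ of the episodes that start at $s'$. Each of them has regret at least $1/20$, for a total of at least $K/400$. □

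**Remark D.1.** The examples correspond to two steps in Ishfaq et al. (2021a). Their Lemma 4.8 asserts optimism simultaneously for all $(s,a,h,k)$, with a probability that their (E.14) computes for a single tuple. Their Lemma F.2 telescopes relative entropies under expectations that change with $s_1^k$.

## E. Auxiliary Lemmas

**Lemma E.1** (Hoeffding's lemma; Hoeffding, 1963)**.** If $\mathbb EX=0$ and $X$ lies in an interval of length $c$, then $\mathbb Ee^{tX}\le e^{t^2c^2/8}$ for all real $t$.

**Lemma E.2** (Azuma–Hoeffding inequality)**.** If each $X_k$ is $\mathcal F_{k+1}$-measurable and lies in a fixed interval of length $c$, then for $t>0$,
$$\Pr\Big(\sum_{k\le K}(X_k-\mathbb E_kX_k)>t\Big)\le\exp\{-2t^2/(Kc^2)\}.$$

**Lemma E.3** (Doob's inequality; used only in Appendix D)**.** A square-integrable martingale $(S_n)$ satisfies $\mathbb E\max_{n\le K}S_n^2\le4\,\mathbb ES_K^2$.
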